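\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Limits of data-driven stability analysis of switched affine systems under bounded errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a black-box switched affine system can be certified from one-step trajectories sampled on a sphere of radius $R$. The dimension is $n\geq3$, the $M$ modes are not observed, and the measurements carry arbitrary errors of norm at most $\eta$. Certificates must be valid for all systems, and are judged by their worst case over the systems whose linear parts have Euclidean norm at most $\gamma<1$ and whose affine terms have norm at most $B$. First, we prove that, with unlimited data, the best certifiable bound on the joint spectral radius is exactly $\gamma+\min\{2M\eta,B+2\eta\}/R$. Second, we determine the best certifiable radius of the attractor. We give an exact formula for $R\leq(B+2\eta)/(1-\gamma)$ and, for larger $R$ and small errors, we determine the loss up to absolute constants. A sphere that is too small amplifies the errors in proportion to $M$, and one that is too large in proportion to $M/n$. The last result rests on a new plank covering inequality. An example shows that a deadbeat system and an unstable one can produce identically distributed data after ordinary rounding.
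\end{abstract}

\section{Introduction}
A discrete-time switched affine system is given by a family $\cF=(f_1,\dots,f_M)$ of maps $f_i(x)=A_ix+b_i$ on $\R^n$, called modes, and evolves according to
\begin{equation}\label{eq:system}
x(k+1)=A_{\sigma(k)}x(k)+b_{\sigma(k)},
\end{equation}
where $\sigma$ is an arbitrary switching signal. If the joint spectral radius (JSR) of the matrices $A_i$ is less than one, all trajectories approach a compact attractor $K_\infty$. Certifying stability thus involves two quantities, the JSR and the size of $K_\infty$.

Della Rossa, Wang, Egidio and Jungers~\cite{DWEJ} bound both quantities without a model, from exact one-step trajectories started at random on a sphere of radius $R$. Their first JSR bound contains a term at least $B/R$, where $B\geq\max_i|b_i|$. Their second bound does not need $B$, but it is at least $1/R$ times the largest observed output norm, so the affine terms affect it too. Their invariant ellipsoid has a size of order $R$. In~\cite[Remark~4]{DWEJ} they point out the resulting trade-off: a large sphere gives a poor invariant set, whereas on a small sphere an unstable system may look like a stable one with a large attractor. They leave the choice of $R$ to a search. It is natural to ask whether these losses belong to their method or to the problem itself.

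Most related work concerns switched \emph{linear} systems. The scenario bounds of~\cite{KBJT} were refined in~\cite{RWJ} and extended to bounded noise in~\cite{BWJ}. Recently, Vuille, Berger and Jungers~\cite{VBJ} improved the bounds for noisy data, and showed how to transfer a quadratic certificate from a fitted model to the true system. Their bounds contain an additive noise term with no factor $M$, and the whole bound is divided by the height of a spherical cap. These works analyze particular certificates. Identification of switched models from noisy data is studied, for instance, in~\cite{Bako,BGPV}, and minimax lower bounds for the different problem of sampling-based reachability appear in~\cite{LTSM}. We know of no earlier lower bound for arbitrary certificates of~\eqref{eq:system} in terms of the sampling radius.

In this article we prove such lower bounds, together with matching upper bounds. We keep the experiment of~\cite{DWEJ} and add one requirement: the certificate must tolerate measurement errors of norm at most $\eta>0$. Some such requirement is needed, since finitely many exact samples determine the JSR (Remark~\ref{rem:exact}). We assume $n\geq3$, and we measure performance in the worst case over the systems with $\|A_i\|_2\leq\gamma<1$ and $|b_i|\leq B$. With a model at hand, the best uniform bounds for these systems would be $\gamma$ for the JSR and $r_0=B/(1-\gamma)$ for the radius of $K_\infty$. Let $\rho^\star$ and $r^\star$ be the best bounds that can be certified from data.
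\begin{itemize}
\item We show that $\rho^\star=\gamma+\min\{2M\eta,B+2\eta\}/R$ (Theorem~\ref{thm:jsr}). Hence no method removes the loss $B/R$ when $B\leq2(M-1)\eta$. Otherwise the loss can be replaced by $2M\eta/R$, and by nothing smaller. The factor $M$ is due to the affine terms: it is absent when $B=0$.
\item We compute $r^\star$ exactly for $R\leq(B+2\eta)/(1-\gamma)$. Moreover, if $4M\eta\leq\min\{\gamma,1-\gamma\}R$, then
\begin{equation}\label{eq:tradeoff}
r^\star-r_0\;\asymp\;\frac{\eta}{1-\gamma}\left[1+M\Big(\frac{r_0}{R}-1\Big)_++\frac Mn\Big(1-\frac{r_0}{R}\Big)_+\right]
\end{equation}
(Theorem~\ref{thm:radius}). The trade-off in $R$ therefore exists for every method, and it is asymmetric.
\end{itemize}
The lower bounds come from systems in which one mode is concealed by small displacements of many others. The upper bounds use a fitted model, as in~\cite{VBJ}, and reduce to covering a sphere by planks. The factor $1/n$ in~\eqref{eq:tradeoff} requires a covering inequality (Lemma~\ref{lem:relative}) which appears to be new. Our results concern the information in the data, and we make no claim of computational efficiency.

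\textbf{Notation:} We write $\M\coloneqq\{1,\dots,M\}$ and $t_+\coloneqq\max\{t,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants, which we have not optimized. The Euclidean norm is $|\cdot|$, its operator norm is $\|\cdot\|_2$, and $\|x\|_T\coloneqq\sqrt{x^\top Tx}$. The sphere and the closed ball of radius $R$ about the origin are $\bS_R$ and $\B_R$, and $\nu$ is the uniform probability measure on $\bS_R$. We write $x_1=\inp{e_1}{x}$. For $\varepsilon\in[0,1/2)$, the cap height $\delta(\varepsilon)\in(0,1]$ of~\cite{DWEJ,KBJT} is defined by $\nu\{x_1>R\delta(\varepsilon)\}=\varepsilon$. The JSR of the linear parts of $\cF$ is $\rho(\cF)$. We set $r(\cF)\coloneqq\max_{x\in K_\infty}|x|$ if $\rho(\cF)<1$, and $r(\cF)\coloneqq\infty$ otherwise. Modes may be repeated. The standard facts that we use are stated in the appendices.

\section{GEOMETRIC PRELIMINARIES}
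A \emph{plank} is a set of the form $\{x\,:\,|\inp gx-c|\leq w\}$, where we allow $g=0$. The points at which two scalar affine functions nearly agree form a plank. A mode can thus be confused with $M$ other modes only if certain $M$ planks cover most of the sphere. Our first lemma will control the linear part of such a mode. It uses Archimedes' theorem on spherical zones, as in the classical solution of the plank problem for the disk (see~\cite{Ver}). For partial coverings of the ball, see~\cite{BP}.

\begin{lemma}\label{lem:direction}
Let $n\geq3$, $|u|=1$, $w\geq0$, and $\inp{g_j}{u}\geq1$ for all $j\in\M$. For any $c_1,\dots,c_M\in\R$,
\[
\nu\Big(\bigcup_{j\in\M}\{|\inp{g_j}{x}-c_j|\leq w\}\Big)\leq\nu\{|\inp ux|\leq Mw\}.
\]
\end{lemma}
\begin{proof}
Fix a three-dimensional subspace $E\ni u$ and condition on the component of $x$ orthogonal to $E$. The component in $E$ is then uniform on a two-dimensional sphere, of some radius $s>0$. By Archimedes' theorem, its coordinate along any unit vector of $E$ is uniform on $[-s,s]$. The projection of $g_j$ on $E$ has norm at least one, so each plank has conditional probability at most $w/s$. The union has conditional probability at most $\min\{1,Mw/s\}$, which is exactly that of $\{|\inp ux|\leq Mw\}$.
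\end{proof}

The second lemma will control the affine term. It concerns planks whose width is a fixed fraction of their distance from the origin. An area count shows only that order $1/\theta$ such planks are needed.

\begin{lemma}\label{lem:relative}
Let $n\geq3$ and $0<\theta<1$. If the planks $\{|\inp{g_j}{x}-1|\leq\theta\}$, $j\in\M$, cover $\bS_1\subset\R^n$, then
\[
M\geq10^{-6}\,n/\theta.
\]
\end{lemma}
The proof starts with a regularized version of the change of coordinates of Barthe~\cite{Barthe} and Forster~\cite{Forster}. It then borrows Bang's idea~\cite{Bang} of optimizing over binary choices and flipping one of them. This produces many points that avoid all planks near the origin, and the other planks have too little volume to cover them.

\begin{proof}
Suppose that $M\theta<10^{-6}n$. No unit vector is orthogonal to all the $g_j$, so $M\geq n$ and $\theta<10^{-6}$. Set $\tau\coloneqq30\theta$ and $\alpha\coloneqq1/768$, so that $M\tau\leq\alpha n/2$.

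\emph{Step 1: coordinates.} The function
\[
T\mapsto\tau\sum_j\log(1+g_j^\top Tg_j)+\tr T-\log\det T
\]
tends to $+\infty$ when an eigenvalue of $T\succ0$ tends to $0$ or to $\infty$. It therefore has a minimizer $T\succ0$. The gradient vanishes there, that is, $\sum_j\lambda_jg_jg_j^\top+I=T^{-1}$, where
\[
\lambda_j\coloneqq\frac{\tau}{1+|h_j|^2},\qquad h_j\coloneqq T^{1/2}g_j.
\]
Thus $Q\coloneqq\sum_j\lambda_jh_jh_j^\top$ satisfies
\begin{equation}\label{eq:position}
Q+T=I,\qquad\tr Q\leq M\tau\leq\alpha n/2.
\end{equation}
Let $D_j\coloneqq h_jh_j^\top-T$. For each $z\neq0$, the unit vector $T^{1/2}z/\|z\|_T$ lies in some plank $j$. For this $j$ we have $|\inp{h_j}{z}-\|z\|_T|\leq\theta\|z\|_T$, and hence
\begin{equation}\label{eq:covered}
\inp{h_j}{z}\geq\tfrac34\|z\|_T,\qquad|z^\top D_jz|\leq3\theta\|z\|_T^2.
\end{equation}

\emph{Step 2: an extremal point.} For $S\subseteq\M$, put $\mu_S\coloneqq\sum_{j\in S}\lambda_j$ and
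\[
Q_S\coloneqq Q-\sum_{j\in S}\lambda_jD_j=\sum_{j\notin S}\lambda_jh_jh_j^\top+\mu_ST\succeq0.
\]
Let $Y\coloneqq\{y\in\B_1\setminus\{0\}\,:\,y^\top Qy\leq\alpha|y|^2\}$. By~\eqref{eq:position} and Markov's inequality, $\vol Y\geq\frac12\vol\B_1$. Given $y\in Y$, choose $z\in\R^n$ and $S\subseteq\M$ that jointly minimize
\[
J(z,S)\coloneqq|z-y|^2+z^\top Q_Sz.
\]
Optimality in $z$ gives $y=(I+Q_S)z$, so $0<|z|\leq|y|\leq1$. Since $J(z,S)\leq J(y,\emptyset)\leq\alpha|y|^2$ and $T\preceq I$, we obtain
\begin{equation}\label{eq:close}
\|z\|_T\geq\|y\|_T-|z-y|\geq(\sqrt{1-\alpha}-\sqrt\alpha)|y|\geq\tfrac34|y|,\qquad
\mu_S\leq\frac{\alpha|y|^2}{\|z\|_T^2}\leq2\alpha.
\end{equation}
Optimality in $S$ shows that $z$ belongs to the cone
\[
C_S\coloneqq\{z\,:\,z^\top D_jz\geq0\text{ for }j\in S,\ \ z^\top D_jz\leq0\text{ for }j\notin S\}.
\]

\emph{Step 3: planks near the origin are avoided.} Let $j$ satisfy~\eqref{eq:covered} for this $z$, and suppose that $|h_j|\geq4$. As $|Tz|\leq\|z\|_T$,
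\[
|D_jz|\geq\big(\tfrac34|h_j|-1\big)\|z\|_T\geq\tfrac12|h_j|\,\|z\|_T.
\]
Let $S'$ be the symmetric difference of $S$ and $\{j\}$. Then $Q_{S'}=Q_S+E$ with $E=\pm\lambda_jD_j$, and $Q_{S'}\preceq Q+(2\alpha+\tau)T\preceq I$. With $v\coloneqq-Ez/2$, minimality gives
\[
0\leq J(z+v,S')-J(z,S)=z^\top Ez+2v^\top Ez+v^\top(I+Q_{S'})v\leq z^\top Ez-\tfrac12|Ez|^2.
\]
Consequently,
\[
|z^\top D_jz|\geq\tfrac12\lambda_j|D_jz|^2\geq\tfrac18\lambda_j|h_j|^2\|z\|_T^2\geq\tfrac{60}{17}\,\theta\,\|z\|_T^2,
\]
which contradicts~\eqref{eq:covered}. Hence $0<|h_j|<4$. By~\eqref{eq:covered} and~\eqref{eq:close} we have $\inp{h_j}{z}\geq\frac9{16}|z|$, so $z$ belongs to
\[
W_j\coloneqq\big\{z\in\B_1\,:\,\inp{h_j}{z}\geq\tfrac18|h_j||z|,\ \ |z^\top D_jz|\leq3\theta\big\}.
\]

\emph{Step 4: volumes.} Let $W$ be the union of the $W_j$ with $h_j\neq0$. We have shown that $Y$ is covered by the sets $(I+Q_S)(W\cap C_S)$ with $\mu_S\leq2\alpha$. For such $S$, we have $\det(I+Q_S)\leq e^{\tr Q_S}\leq e^{3\alpha n}$. No $D_j$ is zero, because $T$ has rank $n$, so distinct cones $C_S$ meet in null sets. Therefore
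\begin{equation}\label{eq:volume}
\tfrac12\vol\B_1\leq e^{n/256}\vol W.
\end{equation}
Now fix $j$ with $h_j\neq0$. By~\eqref{eq:position}, at most $\alpha n$ eigenvalues of $Q$ exceed $1/2$. Since $n\geq3$, at least three eigenvalues of $T$ are at least $1/2$. There is thus a two-dimensional subspace $V\perp h_j$ on which $\|v\|_T^2\geq|v|^2/2$. On a translate of $V$ the value $\inp{h_j}{z}$ is constant, so the condition $|z^\top D_jz|\leq3\theta$ confines $\|z\|_T^2$ to an interval of length $6\theta$. This is an elliptic annulus, of area at most $12\pi\theta$.

The projection of $W_j$ on $V^\perp$ lies in $\{z'\,:\,|z'|\leq1,\ \inp{h_j}{z'}\geq\frac18|h_j||z'|\}$. By~\eqref{eq:cap}, this set occupies at most a fraction $e^{-(n-2)/128}$ of the unit ball of $V^\perp$, whose volume is $\frac n{2\pi}\vol\B_1$. Hence $\vol W_j\leq6n\theta e^{-(n-2)/128}\vol\B_1$. Inserting this in~\eqref{eq:volume}, and using $t^2\leq e^t$ for $t\geq0$, we get
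\[
\tfrac12\leq6e^{1/64}\,M\theta\,ne^{-n/256}\leq6.1\cdot10^{-6}\,n^2e^{-n/256}\leq6.1\cdot10^{-6}\cdot256^2<\tfrac12,
\]
a contradiction.
\end{proof}

For the opposite direction we need a small set of test vectors, which is provided by a standard $\varepsilon$-net argument.

\begin{lemma}\label{lem:frame}
Let $m\geq2$ and $L=1200(m+1)$. There exist $d_1,\dots,d_L\in\{-1,1\}^m$ such that every $z\in\R^m$ satisfies $\frac12|z|\leq\inp{d_l}{z}\leq4|z|$ for some $l$.
\end{lemma}
\begin{proof}
Let $|z|=1$, let $d$ be uniform on $\{-1,1\}^m$, and put $X=\inp dz$. Then $\mathbb EX^2=1$ and $\mathbb EX^4\leq3$. The Paley--Zygmund and Chebyshev inequalities give $\mathbb P(|X|\geq\frac12)\geq\frac3{16}$ and $\mathbb P(|X|>4)\leq\frac1{16}$. By symmetry, $\mathbb P(\frac12\leq X\leq4)\geq\frac1{16}$. By Lemma~\ref{lem:net}, the probability that $L$ independent copies of $d$ miss some plank of probability greater than $\frac1{20}$ is at most $2\big((2400e)^22^{-30}\big)^{m+1}<1$.
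\end{proof}

\begin{rem}
Lemma~\ref{lem:relative} is sharp up to the constant. Take $m=n$ and the vectors $g=td_l$, where $t$ runs over a grid of $[1/4,2]$ of step at most $\theta/4$. This gives a covering by $O(n/\theta)$ planks. The assumption $n\geq3$ is necessary, since $O(\theta^{-1/2})$ tangent planks cover a circle.\hfill$\triangle$
\end{rem}

\section{LIMITS OF DATA-DRIVEN STABILITY ANALYSIS}
Throughout this section we fix $n\geq3$, $M\geq1$, $R>0$, $\eta>0$ and $\beta\in(0,1/4]$. As in~\cite{DWEJ}, the pairs $(\xi_k,i_k)$, $k=1,\dots,N$, are independent and uniform on $\bS_R\times\M$. The \emph{data} are the pairs $(\xi_k,y_k)$, where
\[
y_k=f_{i_k}(\xi_k)+w_k,\qquad|w_k|\leq\eta.
\]
The modes $i_k$ are not observed. The errors $w_k$ are otherwise arbitrary and, like rounding errors, may depend on the samples. Our lower bounds only use errors that are fixed functions of $(\xi_k,i_k)$.

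We also fix $\gamma\in[0,1)$ and $B\geq0$, and denote by $\cC$ the compact class of systems with $M$ modes such that $\|A_i\|_2\leq\gamma$ and $|b_i|\leq B$ for all $i$. Finally, we set
\begin{equation}\label{eq:parameters}
\Lambda\coloneqq\min\{2M\eta,\,B+2\eta\},\qquad r_0\coloneqq\frac B{1-\gamma},\qquad r_\eta\coloneqq\frac{B+2\eta}{1-\gamma},\qquad R_c\coloneqq\frac{\Lambda}{1-\gamma}\leq r_\eta.
\end{equation}

\subsection{Certificates and hidden modes}
\begin{defn}\label{def:certificate}
A \emph{certificate} for the JSR is a measurable function $\hat\rho$ of the data, with values in $[0,\infty]$, such that $\mathbb P(\rho(\cF)\leq\hat\rho)\geq1-\beta$ for every system $\cF$ with $M$ modes and all admissible errors. It \emph{attains the level} $t$ if $\mathbb P(\hat\rho\leq t)\geq1-\beta$ for every $\cF\in\cC$ and all admissible errors. We denote by $\rho_N^\star$ the infimum of the levels attained with $N$ samples, and put $\rho^\star\coloneqq\inf_N\rho_N^\star$. Replacing $\rho(\cF)$ by $r(\cF)$ defines $r_N^\star$ and $r^\star$.
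\end{defn}
A certificate may depend on all the fixed parameters, but it must remain valid outside $\cC$. An attractive compact set contains $K_\infty$, so lower bounds on $r^\star$ apply to certified attractive sets of any shape. Lower bounds also persist when $\cC$ is enlarged. All of ours come from the following form of Le Cam's two-point argument.

\begin{lemma}\label{lem:twopoint}
Let $\cF\in\cC$, let $\cF'$ be any system with $M$ modes, and let $S\subseteq\bS_R$ be a Borel set with $N\nu(S)<M/2$. Suppose that for every $x\in\bS_R$ there is a permutation $\pi_x$ of $\M$ such that
\begin{equation}\label{eq:match}
|f_i(x)-f'_{\pi_x(i)}(x)|\leq2\eta
\end{equation}
holds for all $i$ if $x\notin S$, and for all but at most one $i$ if $x\in S$. Then $\rho_N^\star\geq\rho(\cF')$ and $r_N^\star\geq r(\cF')$.
\end{lemma}
\begin{proof}
Taking the first suitable permutation in a fixed list makes $\pi_x$ measurable. Couple a sample $(x,i)$ for $\cF$ with the sample $(x,\pi_x(i))$ for $\cF'$, which is also uniform. If~\eqref{eq:match} holds, let both systems report the midpoint of the two values. Otherwise let them report their exact values. These errors are admissible, and the two data sets differ with probability at most $N\nu(S)/M<1/2$. If a certificate attained a level $t<\rho(\cF')$, the event $\{\hat\rho\leq t\}$ would have probability at least $3/4$ for $\cF$ and at most $1/4$ for $\cF'$, which is impossible. The argument for $r$ is the same.
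\end{proof}

We now turn to the tools for the upper bounds. A system \emph{fits} the data if, for every $k$, one of its modes maps $\xi_k$ to within $\eta$ of $y_k$.

\begin{defn}
Let $\varepsilon\in[0,1)$. An affine map $f$ is \emph{$\varepsilon$-covered} by $(f_1,\dots,f_M)$ if, for every $v\in\R^n$, the set
\[
U_v\coloneqq\Big\{x\in\bS_R\,:\,\min_{j\in\M}|\inp v{f(x)-f_j(x)}|\leq2\eta|v|\Big\}
\]
satisfies $\nu(U_v)\geq1-\varepsilon$. We denote by $\cH_\varepsilon$ the set of affine maps that are $\varepsilon$-covered by some system in $\cC$.
\end{defn}

\begin{lemma}\label{lem:sample}
Suppose that
\begin{equation}\label{eq:epsN}
\varepsilon_N\coloneqq\frac{2M}N\Big(2M(n+1)\log_2(2N)+\log_2\frac{2M}\beta\Big)<1.
\end{equation}
With probability at least $1-\beta$, every mode of the true system is $\varepsilon_N$-covered by every system with $M$ modes that fits the data.
\end{lemma}
\begin{proof}
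Consider the sets $(\bS_R\setminus U)\times\{i\}$, where $U$ is a union of $M$ planks and $i\in\M$. They cut at most $M(2N)^{2M(n+1)}$ subsets out of any $2N$ points. By Lemma~\ref{lem:net}, with probability at least $1-\beta$, each such set of probability greater than $\varepsilon_N/M$ contains a sample. Take the true mode $i$, a fitting system and a vector $v$. The corresponding $U_v$ is the trace on $\bS_R$ of a union of $M$ planks, and by the triangle inequality it contains every $\xi_k$ with $i_k=i$. On the event above, it follows that $\nu(\bS_R\setminus U_v)\leq\varepsilon_N$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $f(x)=Ax+b$.
\begin{enumerate}
\item Let $\|\cdot\|$ be a norm with $|x|\leq\|x\|\leq\kappa|x|$. If $f$ is $\varepsilon$-covered by a system with linear parts $A_1,\dots,A_M$, then, in the induced operator norm,
\[
\|A\|\leq\max_j\|A_j\|+\frac{2\kappa M\eta}{R\,\delta(\varepsilon/2)}.
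\]
\item If $f\in\cH_0$ then, with $\Gamma\coloneqq2\cdot10^6M\eta/n$,
\[
\max_{x\in\bS_R}|f(x)|\leq\gamma R+B+2\eta,\qquad\|A\|_2\leq\gamma+\frac\Lambda R,\qquad|b|\leq B+2\eta+\Gamma.
\]
\item Every open set of affine maps that contains $\cH_0$ contains $\cH_\varepsilon$ for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item 1), assume that $\Delta\coloneqq\|A\|-\max_j\|A_j\|>0$. Choose $u$ with $|u|=1$ and $\|Au\|=\|A\|\|u\|$. Choose $v$ of dual norm one with $\inp v{Au}=\|Au\|$, and note that $|v|\leq\kappa$. The vectors $g_j=(A-A_j)^\top v/\Delta$ satisfy $\inp{g_j}u\geq\|u\|\geq1$. Lemma~\ref{lem:direction} with $w=2\kappa\eta/\Delta$ gives $1-\varepsilon\leq\nu(U_v)\leq\nu\{|\inp ux|\leq Mw\}$. Hence $Mw\geq R\delta(\varepsilon/2)$, as claimed.

For Item 2), each $U_v$ is closed and of full measure, so it equals $\bS_R$. Taking $v=f(x)$ gives the first bound. As $Ax=\frac12(f(x)-f(-x))$, it implies $\|A\|_2\leq\gamma+(B+2\eta)/R$. Together with Item 1), this gives the second bound. For the third, assume that $|b|>B+2\eta$. Let $v=b/|b|$ and $c_j=\inp v{b-b_j}\geq|b|-B$. The equality $U_v=\bS_R$ implies the hypothesis of Lemma~\ref{lem:relative}, with
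\[
g_j=\frac R{c_j}(A_j-A)^\top v,\qquad\theta=\frac{2\eta}{|b|-B}<1.
\]
Its conclusion reads $|b|-B\leq\Gamma$.

For Item 3), suppose that maps $f^k$ outside the open set are $\epsilon_k$-covered by systems $\cF^k\in\cC$, with $\epsilon_k\to0$. Their linear parts are bounded by Item 1). Their affine terms $b^k$ are then bounded too, because $U_v$ is not empty for $v=b^k$. Along a subsequence, $f^k\to f\notin\cH_0$ and $\cF^k\to\cF\in\cC$. There are thus $v$ and $x\in\bS_R$ with $\min_j|\inp v{f(x)-f_j(x)}|>2\eta|v|$. For large $k$, the same inequality holds for $f^k$ and $\cF^k$ on a fixed neighborhood of $x$. This contradicts $\epsilon_k\to0$.
\end{proof}

Given $t$, consider the \emph{fitting test}, which returns $t$ if some system in $\cC$ fits the data, and $\infty$ otherwise. It is measurable since $\cC$ is compact, and it always returns $t$ when the true system is in $\cC$. By Lemma~\ref{lem:sample}, it is a certificate as soon as all systems with modes in $\cH_{\varepsilon_N}$ satisfy $\rho\leq t$ (respectively $r\leq t$).

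\subsection{First limit: the joint spectral radius}
We begin with the construction. The affine terms of a stable system form a ladder, and the hidden mode moves along this ladder as the initial state varies.

\begin{lemma}\label{lem:ladder}
For each $s\in(0,1]$ there are $\cF\in\cC$ and $\cF'$ that satisfy the matching condition of Lemma~\ref{lem:twopoint} with $S=\{x\in\bS_R\,:\,|x_1|>sR\}$, and such that $\cF'$ contains the mode
\begin{equation}\label{eq:hidden}
f'_M(x)=\gamma x+\Big(B+2\eta-\Lambda+\frac{\Lambda x_1}{sR}\Big)e_1.
\end{equation}
In particular, $\rho(\cF')\geq\gamma+\Lambda/(sR)$.
\end{lemma}
\begin{proof}
Let $c_1\leq\dots\leq c_M$ be equally spaced, with $c_1=B+4\eta-2\Lambda$ and $c_M=B$. (If $M=1$, then $\Lambda=2\eta$ and the two values agree.) By~\eqref{eq:parameters}, $c_1\geq-B$ and the spacing is at most $4\eta$. Define
\[
f_j(x)\coloneqq\gamma x+c_je_1\quad(j\leq M),\qquad f'_j\coloneqq\tfrac12(f_j+f_{j+1})\quad(j<M).
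\]
Then $\cF\in\cC$, and for $j<M$ the map $f'_j$ is within $2\eta$ of both $f_j$ and $f_{j+1}$. If $x\notin S$, the bracket in~\eqref{eq:hidden} lies in $[c_1-2\eta,c_M+2\eta]$, hence within $2\eta$ of some $c_k$. Match $f_k$ with $f'_M$, each $f_j$ with $j<k$ with $f'_j$, and each $f_j$ with $j>k$ with $f'_{j-1}$. If $x\in S$, use the identity permutation, which can fail only for $j=M$. Finally, $\gamma+\Lambda/(sR)$ is an eigenvalue of the linear part of $f'_M$.
\end{proof}

\begin{thm}\label{thm:jsr}
In the setting of this section ($n\geq3$, errors bounded by $\eta$, class $\cC$),
\begin{equation}\label{eq:rhostar}
\rho^\star=\gamma+\frac{\min\{2M\eta,\,B+2\eta\}}R.
\end{equation}
Moreover,
\begin{equation}\label{eq:finite}
\gamma+\frac{\Lambda}{R\,\delta\big(M/(6N)\big)}\;\leq\;\rho_N^\star\;\leq\;\gamma+\frac{2M\eta}{R\,\delta(\varepsilon_N/2)},
\end{equation}
where the lower bound holds for $N\geq M$, and the upper bound holds under~\eqref{eq:epsN}.
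\end{thm}
\begin{proof}
Apply Lemmas~\ref{lem:twopoint} and~\ref{lem:ladder}. For $s=1$ the set $S$ is empty, so $\rho_N^\star\geq\gamma+\Lambda/R$ for every $N$. For $s=\delta(M/(6N))$ we have $N\nu(S)=M/3$, which gives the lower bound in~\eqref{eq:finite}. The upper bound in~\eqref{eq:finite} follows from the fitting test and Item 1) of Lemma~\ref{lem:hidden} with $\kappa=1$. Finally, let $t>\gamma+\Lambda/R$. By Items 2) and 3) of that lemma, all maps in $\cH_{\varepsilon_N}$ satisfy $\|A\|_2<t$ when $N$ is large. The fitting test then gives $\rho^\star\leq t$.
\end{proof}

If $B\geq2(M-1)\eta$, the two sides of~\eqref{eq:finite} differ only in the argument of $\delta$, by a factor $O(Mn\log N+\log(1/\beta))$. The cap height that appears in the scenario bounds of~\cite{DWEJ,KBJT} therefore limits every certificate. In particular, by~\eqref{eq:cap}, if $N\geq M$ and the loss $\rho_N^\star-\gamma$ is at most twice its limit, then $N\geq Me^{n/8}/6$.

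\begin{rem}[Other norms and exact data]\label{rem:exact}
The upper bound needs neither prior values of $\gamma$ and $B$ nor the Euclidean norm. By Lemmas~\ref{lem:sample} and~\ref{lem:hidden}, under~\eqref{eq:epsN} and with probability at least $1-\beta$,
\[
\rho(\cF)\leq\max_j\|\hat A_j\|+\frac{2\kappa M\eta}{R\,\delta(\varepsilon_N/2)}
\]
simultaneously for all fitting models $(\hat A_j,\hat b_j)_{j\in\M}$ and all norms with $|x|\leq\|x\|\leq\kappa|x|$. Only the error term is divided by $\delta$, in contrast with~\cite[Theorem~3]{DWEJ} and~\cite[Theorem~12]{VBJ}. The argument also applies when $\eta=0$. Taking the infimum over norms then shows that $\rho(\cF)$ is the smallest JSR of a fitting model. This agrees with the classical identifiability of switched systems from exact data~\cite{VSMS}.\hfill$\triangle$
\end{rem}

\subsection{Second limit: the attractor}
Theorem~\ref{thm:jsr} favors a large sphere. On a large sphere, however, small differences between linear parts can conceal an affine term. The next construction uses $O(n)$ ladders of linear parts, one of which is suitable at each point of the sphere.

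\begin{lemma}\label{lem:tree}
Suppose that $M\eta\leq\gamma R$ and that $p\coloneqq\lfloor M/(22000n)\rfloor\geq1$. Put $c\coloneqq p\eta$. There are $\cF\in\cC$ and $\cF'$ that satisfy the matching condition of Lemma~\ref{lem:twopoint} with $S=\emptyset$, and such that $\cF'$ contains the mode
\[
h(x)=\big((\gamma-c/R)x_1+B+c\big)e_1.
\]
\end{lemma}
\begin{proof}
After rescaling the state, we may assume that $R=1$. Then $32nc\leq\gamma$. Write $x=(x_1,x')$, and take $d_1,\dots,d_L\in\{-1,1\}^{n-1}$ from Lemma~\ref{lem:frame}, with $L=1200n$. For $t\in[0,8c]$, define the curves
\[
a_0(t)\coloneqq(\gamma-t,\,0),\qquad a_l(t)\coloneqq\big(\gamma-nt^2/\gamma,\ td_l\big)\quad(1\leq l\leq L).
\]
All of them start at $\gamma e_1$. They stay in $\B_\gamma$: indeed $t\leq\gamma$, $nt^2\leq\gamma^2$, and for $l\geq1$
\[
|a_l(t)|^2\leq\gamma^2-nt^2+n^2t^4/\gamma^2\leq\gamma^2.
\]
Let $t_k\coloneqq4k\eta/9$ for $0\leq k\leq18p$, so that $t_{18p}=8c$, and let
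\[
f_{l,k}(x)\coloneqq\big(\inp{a_l(t_k)}x+B\big)e_1.
\]
The maps $f_{l,0}$ coincide, and we count them as one mode, the root. This gives $1+18p(L+1)\leq M$ modes. Complete them arbitrarily to a system $\cF\in\cC$, and obtain $\cF'$ from $\cF$ by replacing the root with $h$.

Fix $x\in\bS_1$. The difference between $h(x)$ and the value of the root is $c(1-x_1)e_1$. Put $\phi_l(t)\coloneqq\inp{a_l(t)-\gamma e_1}x$, so that $\phi_l(0)=0$. We claim that some $\phi_l$ is $\frac92$-Lipschitz on $[0,8c]$ and reaches the value $c(1-x_1)\geq0$.

If $x_1\leq-\frac12$, take $l=0$: the function $\phi_0(t)=-tx_1$ satisfies $\phi_0(3c)\geq c(1-x_1)$. If $x_1>-\frac12$, take $l\geq1$ with $\frac12|x'|\leq\inp{d_l}{x'}\leq4|x'|$. Then $\phi_l(t)=t\inp{d_l}{x'}-nt^2x_1/\gamma$, so $|\phi_l'|\leq4+16nc/\gamma\leq\frac92$, and
\[
\phi_l(8c|x'|)\geq\Big(4c-\frac{64nc^2}\gamma\Big)|x'|^2\geq2c(1-x_1^2)\geq c(1-x_1).
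\]
In both cases, continuity gives $t^*\in[0,8c]$ with $\phi_l(t^*)=c(1-x_1)$.

Let $t_k$ be the last grid point not exceeding $t^*$. For $0\leq i<k$, match the mode $f_{l,i}$ of $\cF$ with the mode $f_{l,i+1}$ of $\cF'$. Match $f_{l,k}$ with $h$, and every other mode with itself. At $x$, matched modes differ by at most $\frac92\cdot\frac{4\eta}9=2\eta$.
\end{proof}

\begin{thm}\label{thm:radius}
In the setting of this section ($n\geq3$, errors bounded by $\eta$, class $\cC$), and with the notation~\eqref{eq:parameters}, we have $r^\star\geq r_\eta$ for every $R$. Moreover:
\begin{enumerate}
\item If $R\leq R_c$, then $r^\star=\infty$.
\item If $R_c<R\leq r_\eta$, then
\begin{equation}\label{eq:exact}
r^\star=\frac{B+2\eta-\Lambda}{1-\gamma-\Lambda/R}=r_\eta+R_c\,\frac{r_\eta-R}{R-R_c}.
\end{equation}
\item If $R>r_\eta$ then, with $\Gamma=2\cdot10^6M\eta/n$,
\begin{equation}\label{eq:upper}
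r^\star\leq\min\Big\{R,\ r_\eta+\frac{\Gamma}{1-\gamma}\Big(1-\frac{r_\eta}R\Big)\Big\}.
\end{equation}
If in addition $M\eta\leq\gamma R$ then, with $c=\eta\lfloor M/(22000n)\rfloor$,
\begin{equation}\label{eq:lower}
r^\star\geq r_0+\frac{c\,(R-r_0)}{(1-\gamma)R+c}.
\end{equation}
\item If $4M\eta\leq\min\{\gamma,1-\gamma\}R$, then~\eqref{eq:tradeoff} holds.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Lower bounds.} We apply Lemma~\ref{lem:twopoint} with $S=\emptyset$, and use that $K_\infty$ contains the fixed point of each mode. Take a system in $\cC$ with the mode $\gamma x+Be_1$, and add $2\eta e_1$ to all its modes. The new system has the fixed point $r_\eta e_1$, so $r^\star\geq r_\eta$.

Next take the pair of Lemma~\ref{lem:ladder} with $s=1$. If $R\leq R_c$, then $\rho(\cF')\geq1$, which proves Item 1). If $R>R_c$, the norm of the fixed point of~\eqref{eq:hidden} is the value in~\eqref{eq:exact}. Finally, the fixed point of the mode $h$ of Lemma~\ref{lem:tree} has norm $(B+c)/(1-\gamma+c/R)$, which is the right-hand side of~\eqref{eq:lower}. If $c=0$, then~\eqref{eq:lower} follows from $r^\star\geq r_\eta$.

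\emph{Upper bounds.} Let $R>R_c$. For an affine map $f$, put $m_f(r)\coloneqq\max_{|u|\leq1}|f(ru)|$. This function of $r\geq0$ is convex and $\|A\|_2$-Lipschitz, and the maximum is attained with $|u|=1$. If $f\in\cH_0$, Item 2) of Lemma~\ref{lem:hidden} gives $\|A\|_2\leq\gamma+\Lambda/R<1$ and bounds $m_f(0)$ and $m_f(R)$. It follows that
\[
m_f(r)\leq
\begin{cases}
\gamma r+B+2\eta+\Lambda(r/R-1)&\text{if }r\geq R,\\
\gamma r+B+2\eta+\Gamma(1-r/R)&\text{if }r\leq R,
\end{cases}
\]
by the Lipschitz property in the first case and by convexity in the second.

If $R\leq r_\eta$, let $\bar r\geq R$ be the value in~\eqref{eq:exact}. If $R>r_\eta$, let $\bar r\in[r_\eta,R]$ be the right-hand side of~\eqref{eq:upper}. In both cases the display gives $m_f(\bar r)\leq\bar r$. For every $t>\bar r$, the set $\cH_0$ is therefore contained in the open set
\[
\{f\,:\,\|A\|_2<1,\ m_f(t)<t\}.
\]
By Item 3) of Lemma~\ref{lem:hidden}, so is $\cH_{\varepsilon_N}$ for large $N$. A system with all its modes in this set has JSR less than one and leaves $\B_t$ forward invariant, so $K_\infty\subseteq\B_t$. The fitting test gives $r^\star\leq t$, and hence $r^\star\leq\bar r$. This completes Items 2) and 3).

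\emph{Item 4).} Put $a\coloneqq r_\eta-r_0=2\eta/(1-\gamma)$. The hypothesis gives $R_c\leq Ma\leq R/2$.

Suppose that $R\leq r_\eta$. Then $R_c<r_\eta$, so $R_c=Ma$. By~\eqref{eq:exact}, $r^\star-r_0$ is within a factor two of $a[1+M(r_\eta/R-1)]$. Both $M(r_\eta/R-1)-M(r_0/R-1)_+$ and $\frac Mn(1-r_0/R)_+$ lie between $0$ and $Ma/R\leq\frac12$, and~\eqref{eq:tradeoff} follows.

Suppose that $R>r_\eta$. Then~\eqref{eq:upper} gives the upper estimate in~\eqref{eq:tradeoff}. Since $c\leq(1-\gamma)R$, the bounds $r^\star\geq r_\eta$ and~\eqref{eq:lower} give
\[
r^\star-r_0\geq\max\Big\{a,\ \frac c{2(1-\gamma)}\Big(1-\frac{r_0}R\Big)\Big\}.
\]
As $c\geq M\eta/(22000n)-\eta$, this is the lower estimate.
\end{proof}

\begin{rem}[Choice of the radius]
Let $B>2(M-1)\eta$, so that $R_c<r_\eta$. By Theorem~\ref{thm:radius}, the radius $R=r_\eta$ minimizes $r^\star$, and there the number of modes has no effect. Stability can be certified precisely for $R>2M\eta/(1-\gamma)$, a threshold which does not depend on $B$. Thus the sphere need not enclose the attractor, as is asked in~\cite[Remark~4]{DWEJ}. As $R\to\infty$, the value $r^\star$ stays bounded, whereas the ellipsoid of~\cite[Theorem~3]{DWEJ} grows with $R$. For $\gamma>0$, however, a loss of order $(1+M/n)\eta/(1-\gamma)$ remains for every method.\hfill$\triangle$
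\end{rem}

\section{NUMERICAL EXAMPLES}
We first show that the amplification by $M$ does not need an adversarial sensor. Suppose that each output coordinate is rounded to the nearest multiple of $q>0$, so that $\eta=q\sqrt n/2$. Let $M=2m+1$, let $\one$ be the vector of ones, and put
\[
\ell(x)\coloneqq\frac{M}{2R\sqrt n}\inp\one x,
\]
which takes values in $[-M/2,M/2]$ on $\bS_R$. Consider the two systems with $M$ modes
\begin{align*}
\cF_1:&\quad x\mapsto qj\one,\qquad j=-m,\dots,m;\\
\cF_2:&\quad x\mapsto q\ell(x)\one\quad\text{and}\quad x\mapsto q\Big(c+\frac{c-\ell(x)}M\Big)\one,\qquad c=-m+\tfrac12,\dots,m-\tfrac12.
\end{align*}
For almost every $x\in\bS_R$, the number $\ell(x)$ has a unique nearest integer $j$, and $|j|\leq m$. The first mode of $\cF_2$ is then reported as $qj\one$. Since $0<|c-\ell(x)|<M$, the mode with index $c$ is reported as $q(c-\frac12)\one$ if $c<\ell(x)$, and as $q(c+\frac12)\one$ if $c>\ell(x)$. Each of the vectors $-qm\one,\dots,qm\one$ thus occurs exactly once. The rounded data of $\cF_2$ have the same law as the data of $\cF_1$, which rounding leaves unchanged. Yet
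\[
\rho(\cF_1)=0,\qquad\rho(\cF_2)=\frac{Mq\sqrt n}{2R}=\frac{M\eta}R.
\]
For $n=4$, $R=1$, $q=0.1$ and $M=11$, no number of samples separates the deadbeat system $\cF_1$ from a system whose JSR is $1.1$.

Next we evaluate the exact formulas for $\gamma=0.9$, $B=1$, $M=20$, $\eta=0.005$ and any $n\geq3$. Here $R_c=2$, $r_0=10$ and $r_\eta=10.1$.
\[
\begin{array}{c|ccccc}
R&2&2.5&3&5&10.1\\\hline
\gamma+B/R&1.400&1.300&1.233&1.100&0.999\\
\rho^\star&1.000&0.980&0.967&0.940&0.920\\
r^\star&\infty&40.5&24.3&13.5&10.1
\end{array}
\]
For a system in $\cC$ with the mode $\gamma x+Be_1$ and exact data, $\max_k|y_k|/R$ tends to $\gamma+B/R$. The bound of~\cite[Theorem~3]{DWEJ} is at least $\max_k|y_k|/R$, so its limit can be below one only if $R>10$. The true threshold, even with errors, is $R>2$.

\section{Conclusion}
For $n\geq3$, unobserved modes and bounded errors, we have determined the best worst-case certificates for switched affine systems that contract the Euclidean norm. With unlimited data, the answer is exact for the JSR, and for the radius of the attractor when $R\leq r_\eta$. For larger spheres and small errors, the loss is known up to absolute constants. In the plane our covering lemmas fail, and the corresponding problem remains open. Our lower bounds do not apply to certificates that assume noise independent of the state. We also do not know whether the limits can be attained in polynomial time.

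\appendix
\section{Joint Spectral Radius and Attractor}
The JSR of the linear parts of $\cF$ is
\[
\rho(\cF)=\lim_{k\to\infty}\max_{i_1,\dots,i_k}\|A_{i_k}\cdots A_{i_1}\|_2^{1/k}.
\]
It is at least the spectral radius of each $A_i$, and it equals the infimum of $\max_i\|A_i\|$ over all induced operator norms~\cite[Chapter~1]{Jungers}. If $\rho(\cF)<1$, all modes contract a common norm. There is then a unique non-empty compact set $K_\infty$ with $K_\infty=\bigcup_if_i(K_\infty)$. It attracts all trajectories and contains the fixed point of every mode. It is contained in every non-empty compact set that is forward invariant or attractive; see~\cite{Hutchinson} and~\cite[Section~2]{DWEJ}.

\section{Probabilistic Tools}
If $x$ is uniform on the unit sphere of $\R^d$ and $0<s<1$, then~\cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
\mathbb P(x_1\geq s)\leq e^{-ds^2/2}.
\end{equation}
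We also use the $\varepsilon$-net theorem of Vapnik--Chervonenkis and Haussler--Welzl, in the form given in~\cite[Appendix~A2]{BEHW}, together with Sauer's lemma. Its measurability assumption holds for the semialgebraic families used here.
\begin{lemma}\label{lem:net}
Suppose that a family of sets cuts at most $\Pi$ subsets out of any $2N$ points, and that $N\varepsilon\geq8$. The probability that $N$ i.i.d.\ samples miss some member of the family of probability greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon N/2}$. Half-spaces of $\R^d$ cut at most $(ek/(d+1))^{d+1}$ subsets out of $k\geq d+1$ points, and planks cut at most the square of this number.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{BP} E. Bakaev and A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483, 2026.
\bibitem{Bako} L. Bako. Analysis of the least sum-of-minimums estimator for switched systems. arXiv:2009.04213, 2020.
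\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{Bang} T. Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.}, 2:990--993, 1951.
\bibitem{BWJ} A. Banse, Z. Wang and R. M. Jungers. Learning stability guarantees for constrained switching linear systems from noisy observations. arXiv:2302.05249, 2023.
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.
\bibitem{BGPV} A. Bemporad, A. Garulli, S. Paoletti and A. Vicino. A bounded-error approach to piecewise affine system identification. \emph{IEEE Trans. Automat. Control}, 50:1567--1580, 2005.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem{DWEJ} M. Della Rossa, Z. Wang, L. N. Egidio and R. M. Jungers. Data-driven stability analysis of switched affine systems. arXiv:2109.11169, 2021.
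\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.
\bibitem{Hutchinson} J. E. Hutchinson. Fractals and self similarity. \emph{Indiana Univ. Math. J.}, 30:713--747, 1981.
\bibitem{Jungers} R. M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{KBJT} J. Kenanian, A. Balkan, R. M. Jungers and P. Tabuada. Data driven stability analysis of black-box switched linear systems. \emph{Automatica}, 109:108533, 2019.
\bibitem{LTSM} J. Liu, I. Tabbara, H. Sibai and E. Mallada. On the limits of sampling-based reachability: geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.
\bibitem{RWJ} A. Rubbens, Z. Wang and R. M. Jungers. Data-driven stability analysis of switched linear systems with Sum of Squares guarantees. arXiv:2105.00112, 2021.
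\bibitem{Ver} W. Verreault. Plank theorems and their applications: a survey. arXiv:2203.05540, 2022.
\bibitem{VSMS} R. Vidal, S. Soatto, Y. Ma and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In \emph{Proc. IEEE Conference on Decision and Control}, 2003.
\bibitem{VBJ} A. Vuille, G. O. Berger and R. M. Jungers. Direct vs. indirect data-driven control: case-study of switching systems stability. arXiv:2608.20207, 2026.
\end{thebibliography}

\end{document}
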